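# ORACLE LOWER BOUNDS FOR ROBUST LEAST SQUARES WITH TWO UNCERTAIN PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weighted least-squares solves are needed to minimize, within a factor $1+\epsilon$, the worst-case residual of a linear system that depends affinely on $p$ parameters in a Euclidean ball. The matrices are accessed only through such solves and through matrix-vector products, and their size is large compared with the number of accesses. For unstructured perturbations, or for $p=1$, $O(\log\log(1/\epsilon))$ solves suffice. We prove that for $p=2$ every deterministic algorithm needs $\Omega(\log(1/\epsilon))$ solves in the worst case, even when products are not charged. This order is attained for every fixed $p$. We also bound the number of factorizations, that is, of distinct weights. With $T$ accesses, where $\log^3(1/\epsilon)\le T\le\epsilon^{-c}$ for a small constant $c>0$, this number is $\Theta(\log(1/\epsilon)/\log T)$ for every fixed $p\ge2$, for randomized as well as deterministic algorithms.

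**Key words.** robust least squares, structured uncertainty, oracle complexity, lower bounds, semidefinite programming, reweighted least squares

**AMS subject classifications.** 65F20, 65K05, 68Q17, 90C22

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix. The product $u\cdot v=\sum u_iv_i$ is bilinear, also for complex vectors. For symmetric matrices, $Z\ge0$ and $Z>0$ refer to the semidefinite order, and $\langle Z,G\rangle=\mathbf{Tr}\,ZG$. We put $L=\ln(1/\epsilon)$. The letter $C$ denotes absolute constants.

## 1. Introduction

Let $A_0,\dots,A_p\in\mathbf R^{n\times m}$ and $b_0,\dots,b_p\in\mathbf R^n$. The structured robust least squares (SRLS) problem of El Ghaoui and Lebret [8] is to compute

$$\phi=\min_x r(x),\qquad r(x)=\max_{\|\delta\|\le1}\Big\|A_0x-b_0+\sum_{i=1}^p\delta_i(A_ix-b_i)\Big\|.\tag{1}$$

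We call $x$ an *$\epsilon$-solution* if $r(x)\le(1+\epsilon)\phi$.

For unstructured perturbations, the robust solution is a Tikhonov solution, or a limit of such solutions, whose parameter solves a scalar equation [4, 8]. El Ghaoui and Lebret stress that robustness then costs only a few ordinary least-squares problems [8, Remark 6.1]. For (1) they give a semidefinite program and leave the design of faster special methods open [8, section 4.2]. The counterpart of a Tikhonov problem is now

$$\text{minimize }\ \sum_{i,j=0}^pZ_{ij}(A_ix-b_i)^T(A_jx-b_j),\tag{2}$$

where the *weight* $Z>0$ has order $p+1$. If $Z$ is the second-moment matrix of a random vector $(1,\delta)$, then (2) minimizes the mean square residual. Our question is how many problems of this kind are needed to solve (1).

For a scalar weight, very few are needed. Ye [16] combined bisection with Newton's method to obtain a doubly logarithmic dependence on the accuracy for trust-region problems. His scheme gives $O(\ln L)$ solves for the unstructured problem and for $p=1$. Al Daas and Gould [1] solve related problems by reusing one factorization. One might expect similar savings whenever $p$ is small.

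The lower bounds known to us do not exclude this. Those for linear systems and trust-region problems [3, 7, 11, 15] count matrix-vector products and do not allow solves. The logarithmic lower bound for convex minimization in fixed dimension [12] uses arbitrary convex functions. Here the value of (2) is a special rational function of $Z$, and a solve returns a whole vector. Indeed, the logarithmic bound is false for $p=1$.

Our main result is that the savings end at $p=2$. A deterministic algorithm that uses only solves and products needs at least $L/40-2$ solves in the worst case, provided the dimensions exceed a constant multiple of its total number of calls (Theorem 4.4). The center-of-gravity method is therefore optimal in order for each fixed $p\ge2$. In this model, no deterministic method converges superlinearly at a rate that is uniform over data and dimensions.

Our second result covers randomization and the reuse of factorizations. In sufficiently large dimension, a randomized algorithm with $T$ calls needs at least $L/(C\ln(T+L))-2$ distinct weights (Theorem 5.1). For fixed $p$, small $\epsilon$ and $T\ge L^3$, $O(1+L/\ln T)$ weights suffice.

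Several ideas in the proofs have earlier sources. Hiding a block-tridiagonal problem behind a rotation goes back to Nemirovsky and Yudin [11, 12]. Off-diagonal entries that vanish at the chosen shifts are familiar from rational Krylov pencils [14]. Moving away from each query resembles the resisting oracles used in hyperbolic space [6]. The reduction to block Krylov information in section 5 follows the idea of [5]. The main new device is a curve of dual certificates whose tangent lines are themselves residuals of the uncertain system.

Section 2 contains the model and preliminary results. Section 3 gives upper bounds. Sections 4 and 5 prove the two lower bounds.

## 2. Preliminary results

**2.1. The oracle model.** We assume throughout that $[A_0^T\ \cdots\ A_p^T]^T$ has full column rank. The normal matrix of (2),
$$N(Z)=\sum_{i,j}Z_{ij}A_i^TA_j,$$
is then positive definite for $Z>0$. An algorithm is given $\epsilon$, the dimensions and $b_0,\dots,b_p$. It has two operations.

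- A *product* returns $A_iv$ or $A_i^Tu$ for a chosen index and vector.
- A *solve* returns $N(Z)^{-1}v$ for a chosen $Z>0$ and for one or more vectors $v$, submitted together.

Each submitted vector counts as one *call*. The number of *factorizations* is the number of distinct weights used; the factors themselves are not shown. Arithmetic is exact and all other computation is free. Queries and output may depend arbitrarily on earlier answers, and need not lie in their span.

**2.2. Duality.** Let $G(x)$ be the Gram matrix of the vectors $A_ix-b_i$, so that the objective of (2) is $\langle Z,G(x)\rangle$. By [8, Theorem 4.1], $r(x)^2$ is the least $\lambda$ such that $\mathbf{diag}(\lambda-\tau,\tau I)\ge G(x)$ for some $\tau$. Semidefinite duality gives

$$r(x)^2=\max_{Z\in\mathcal Z}\langle Z,G(x)\rangle,\qquad\mathcal Z=\{Z\ge0:\ Z_{00}=1,\ \mathbf{Tr}\,Z=2\}.\tag{3}$$

REMARK 2.1. The model includes the primal barrier method for the semidefinite program of [8]. Put $W=(\mathbf{diag}(\lambda-\tau,\tau I)-G(x))^{-1}$. The Hessian in $x$ of the barrier $\ln\det W$ is $2N(W)$ plus a matrix of rank $O(p^2)$ whose factors are obtained by products. A Newton step is thus one solve with $O(p^2)$ right-hand sides.

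**2.3. A family with two parameters.** Let $A(\zeta)=A_0+\zeta A_1$ and $b(\zeta)=b_0+\zeta b_1$. Append a zero row, let $b_2$ be the unit vector in that row, and put $A_2=0$. Then

$$r(x)^2=\max_{|\zeta|\le1}\big\{\|A(\zeta)x-b(\zeta)\|^2+1-\zeta^2\big\}.\tag{4}$$

All our hard instances have this form. For $p>2$, the remaining $A_i,b_i$ are zero.

In this family $N(Z)=Z_{00}\,\mathbf E[A(\zeta)^TA(\zeta)]$, where $\zeta$ is any random variable with mean $\mu=Z_{01}/Z_{00}$ and second moment $Z_{11}/Z_{00}$. Let $\sigma>0$ be its standard deviation. We call $\omega=\mu+i\sigma$ the *node* of $Z$. An increasing affine change of $\zeta$ acts on $\omega$ by the same formula.

**2.4. Balancing lemma.** A *curve* is a vector-valued function that is holomorphic near a closed disk centered on the real axis and real for real arguments.

LEMMA 2.1. *Let $x,f,s,a$ be curves on the same disk, with $x(z)\cdot f(w)=s(z)\cdot a(w)$ for all $z,w$. For every $\eta>0$ there is a real invertible matrix $B$ such that, on the disk,*
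$$\|Bx(z)\|\le\|s(z)\|+\eta,\qquad\|B^{-T}f(z)\|\le\|a(z)\|+\eta.$$

*Proof.* Let $\mathcal X$ be the span of the $x(z)$ for real $z$, and let $\mathcal X_0$ be its subspace orthogonal to all $f(w)$. In the orthogonal decomposition $\mathcal X_0\oplus(\mathcal X\ominus\mathcal X_0)\oplus\mathcal X^\perp$, we have $x=(x_0,x_1,0)$ and $f=(0,f_1,f_2)$. Both $x_1$ and $f_1$ span the middle space.

Decompose $s,a$ in the same way. Then $x_1(z)\cdot f_1(w)=s_1(z)\cdot a_1(w)$ are two minimal factorizations of one kernel. Hence $s_1=B_1x_1$ and $a_1=B_1^{-T}f_1$ for an invertible $B_1$. These identities extend to complex $z$. Take $B=\tau I\oplus B_1\oplus\tau^{-1}I$ with $\tau>0$ small. □

## 3. Upper bounds

**3.1. A scalar weight.** The next statement is an adaptation of [16]. We include it to show where the change in complexity occurs. For the unstructured problem of [8], a solve uses $A^TA+\mu I$ with $\mu>0$.

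PROPOSITION 3.1. *For the unstructured problem, and for* (1) *with $p=1$, an $\epsilon$-solution can be found with $O(\ln L)$ calls as $\epsilon\to0$, uniformly in the data.*

*Proof.* See Appendix A. □

**3.2. Matrix weights.** We apply the center-of-gravity method [10, 13] to (3). We use two facts about a convex body $K$ of dimension $s$ with centroid $Y$. A half-space whose boundary passes through $Y$ contains at most a fraction $1-1/e$ of the volume of $K$ [9]. Also, $Y-(Z-Y)/s\in K$ for every $Z\in K$ [2]. If $K\subset\mathcal Z$, the second fact implies

$$Z\le(s+1)Y\quad\text{for every }Z\in K.\tag{5}$$

THEOREM 3.2. (a) *For $\epsilon\le1/2$, a deterministic algorithm finds an $\epsilon$-solution with $O(p^2L)$ solves, each with one right-hand side and $O(p)$ accompanying products.*

(b) *For fixed $p$, sufficiently small $\epsilon$ and $T\ge L^3$, a deterministic algorithm finds an $\epsilon$-solution with at most $T$ calls and $O(1+L/\ln T)$ factorizations. The implied constant depends only on $p$.*

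*Proof.* Put $s=\dim\mathcal Z=O(p^2)$, $\eta=\epsilon/2$ and $K_1=\mathcal Z$. At step $t$, let $Z_t>0$ be the centroid of $K_t$, and find $x_t$ such that $G_t=G(x_t)$ satisfies

$$\langle Z_t,G_t\rangle\le(1+\eta)\phi^2.\tag{6}$$

By (3), the solution of (2) will do. If $\langle\cdot,G_t\rangle$ is constant on $\mathcal Z$, return $x_t$. Otherwise set $K_{t+1}=\{Z\in K_t:\langle Z-Z_t,G_t\rangle\ge0\}$.

After $k=O(sL)$ steps, $\operatorname{vol}K_{k+1}<\eta^s\operatorname{vol}\mathcal Z$. For any $\bar Z\in\mathcal Z$, some point of $(1-\eta)\bar Z+\eta\mathcal Z$ has therefore been removed, say at step $t$. Since $G_t\ge0$, this gives $(1-\eta)\langle\bar Z,G_t\rangle\le(1+\eta)\phi^2$.

By the minimax theorem, some convex combination of the $G_t$ satisfies this bound for all $\bar Z\in\mathcal Z$ at once. As $G$ is matrix convex, the same combination $x$ of the $x_t$ has $r(x)^2\le\phi^2(1+\eta)/(1-\eta)$. This proves (a).

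For (b), group the steps into blocks of length $j=\lceil\ln T/(4\ln(s+1))\rceil$. In each block use only its first centroid $Y$ as a weight. Since the bodies decrease and $Z_t\in K_{t+1}$, (5) gives
$$(s+1)^{-j}Y\le Z_t\le(s+1)Y$$
throughout the block.

The exact solution for $Y$ has objective at most $(s+1)\phi^2$ for the weight $Z_t$. Start from it and apply Richardson's iteration to the normal equations for $Z_t$, with preconditioner $(s+1)N(Y)$. Each iteration contracts the error in the $N(Z_t)$-norm by the factor $1-(s+1)^{-j-1}$. Thus $O(T^{1/4}L)$ iterations give (6). The total number of calls is $O(T^{1/4}L^2)=O(T^{11/12})$, which is at most $T$ for small $\epsilon$. □

## 4. A lower bound on the number of solves

We build the instance one block of variables at a time, keeping the last block out of the algorithm's reach. Every point that omits this block will have $r^2\ge2$, while some point that uses it has $r^2<2$. The task is to lose only a constant factor in this margin at each solve.

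**4.1. Chains.** Write $\mathbf A(\zeta)=[-b(\zeta)\ \ A(\zeta)]$, acting on vectors whose first coordinate is $x_0$. Let $e_0$ be the first unit vector. A *chain of length $t$* is an affine pencil
$$\mathbf A(\zeta):X_0\oplus\cdots\oplus X_t\to Y_1\oplus\cdots\oplus Y_t,\qquad X_0=\mathbf R,$$
between Euclidean spaces, together with curves $x(z)$ and $y(z)$, subject to three conditions.

(i) The rows in $Y_j$ involve only $X_{j-1}$ and $X_j$. No nonzero vector of $X_j$ is mapped to zero in $Y_j$ for all $\zeta$.

(ii) We have $x_0(z)=1$ and $\mathbf A(\zeta)x(z)=y(z)+(\zeta-z)y'(z)$.

(iii) The vector $f(z)=(1+z^2)e_0-\mathbf A(z)^Ty(z)$ lies in the last block $X_t$.

Condition (i) gives the column rank assumption of section 2.1, by induction over the blocks. Vectors with no component in $X_t$ are called *interior*. The *kernel* of the chain is
$$k(z,w)=1+zw-y(z)\cdot y(w).$$
From (ii) and (iii),

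$$x_t(z)\cdot f(w)=\big(1+(w-z)\partial_z\big)k(z,w).\tag{7}$$

Tangent lines, and the operator in (7), are unchanged by an affine change of coordinate.

The chain is *flat*, with *size* $c>0$ and *defect* $h$, if there is a local coordinate $\hat z=(z-z_*)/\ell$, with $z_*$ real and $\ell>0$, such that $x,y,h$ are curves on $|\hat z|\le2$ and

$$k=c^2\big(1+\hat z\hat w-h(\hat z)\cdot h(\hat w)\big),\qquad\max_{|\hat z|\le2}\|h\|<\tfrac1{10}.\tag{8}$$

LEMMA 4.1. *Suppose a chain of length $t\ge1$ is flat with size $c$, and $|z_*|\le1$. In the instance* (4)*, every interior point has $r^2\ge2$, whereas $\phi^2\le2-c^2/2$.*

*Proof.* If $x$ is interior and $x_0=1$, then $y(z_*)\cdot\mathbf A(z_*)x=1+z_*^2$ by (iii). Since $k(z_*,z_*)>0$, we have $\|y(z_*)\|^2\le1+z_*^2$. The Cauchy–Schwarz inequality gives $\|\mathbf A(z_*)x\|^2\ge1+z_*^2$, so $r^2\ge2$.

Next, replace both sides of the identity in (8) by their tangent lines at $z_*$, in each variable, and evaluate at $\zeta$. By (ii),

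$$1+\zeta^2-\|\mathbf A(\zeta)x(z_*)\|^2=c^2\big(1+\hat\zeta^2-\|h(0)+\hat\zeta h'(0)\|^2\big)\ge\tfrac12c^2(1+\hat\zeta^2).\tag{9}$$

The inequality holds because $\|h(0)\|,\|h'(0)\|\le1/10$. Now use (4). □

**4.2. Extending a chain.** We use two operations. Both have the following property:

(P) old rows do not involve new variables, and new rows do not involve old interior variables.

In the next two lemmas, $z,w,\zeta,\omega$ refer to the current local coordinate. The first operation makes the defect very small near a chosen point.

LEMMA 4.2 (zoom). *Let a chain of length $t\ge1$ be flat with size $c$. Let $z_0\in[-1,1]$ and $0<\lambda\le1/6$. By enlarging $X_t$ and $Y_t$, one obtains a chain that is flat in the coordinate $(z-z_0)/\lambda$, with size $c\lambda/2$. Its defect and the derivative of its defect have norm at most $5\lambda$ on the new disk.*

*Proof.* Any curve $\rho$ can be appended to $y$. To do so, add variables $(u,v)$ to $X_t$ and rows $u+\zeta v$ to $Y_t$, and extend $x(z)$ by $u=\rho-z\rho'$, $v=\rho'$. Conditions (i)–(iii) are preserved, and $k$ decreases by $\rho(z)\cdot\rho(w)$.

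Put $\mathbf z=(1,z)$ and $\mathbf w=(1,w)$. Define matrices $H,V$ and a curve $g$ by
$$H\mathbf z=h(z_0)+(z-z_0)h'(z_0),\qquad V\mathbf z=\tfrac12(\lambda,\ z-z_0),\qquad g=h-H\mathbf z.$$
The Taylor coefficients of $h$ at $z_0$ have norm at most $1/10$. Hence $\|H\|^2\le0.05$, and $\|g(z)\|\le|z-z_0|^2/5$ for $|z-z_0|\le1/2$. Also $\|V\|^2\le0.51$. We may therefore set $W=(I-H^TH-V^TV)^{1/2}$, and $W^2\ge0.44I$.

Append $\rho=c(W\mathbf z-W^{-1}H^Tg)$. The terms linear in $g$ cancel, and the new kernel is
$$c^2\big(V\mathbf z\cdot V\mathbf w-\tilde g(z)\cdot\tilde g(w)\big),\qquad\tilde g=(g,\ W^{-1}H^Tg).$$
In the coordinate $\hat z=(z-z_0)/\lambda$ we have $V\mathbf z=(\lambda/2)(1,\hat z)$. The new size is thus $c\lambda/2$ and the new defect is $2\tilde g/\lambda$. Its norm is at most $\lambda|\hat z|^2/2\le5\lambda$ for $|\hat z|\le3$. Cauchy's estimate bounds the derivative on $|\hat z|\le2$. □

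The second operation adds a block that a solve with a given node cannot reach. It changes the defect little when the node is far away.

LEMMA 4.3 (link). *Let a chain of length $t$ be flat with size $c$ and defect $h$, and let $K$ bound $\|h\|$ and $\|h'\|$ on $|z|\le2$. Let $\omega=\mu+i\sigma$, with $\sigma>0$ and $|\omega|\ge4$. There is an extension of length $t+1$ such that*

(a) *for $\zeta$ with mean $\mu$ and standard deviation $\sigma$, the matrix $\mathbf E[\mathbf A(\zeta)^T\mathbf A(\zeta)]$ has no entries between $X_{t+1}$ and the earlier blocks;*

(b) *the identity in* (8) *holds with the same coordinate and size, and with $h$ replaced by $(h,h_1)$, where $\|h_1\|\le500(1+K)|\omega|^{-1/2}$ on $|z|\le2$.*

*Proof.* Put
$$u(\zeta)=(\zeta-\mu,\ \sigma),\qquad v(\zeta)=(-\sigma,\ \zeta-\mu),\qquad q(\zeta)=(\zeta-\mu)^2+\sigma^2.$$
Then $u\cdot u=v\cdot v=q$ and $u\cdot v=0$. Moreover,

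$$\mathbf E\,q(\zeta)=2\sigma^2,\qquad\mathbf E[(\zeta-z)u(\zeta)]=-\sigma v(z).\tag{10}$$

Let $Y_{t+1}=\mathbf R^2\otimes X_t$. Give the affine functions from $\mathbf R$ to $Y_{t+1}$ the inner product $\mathbf E[R(\zeta)\cdot\tilde R(\zeta)]$. Let $X_{t+1}$ be the orthogonal complement of $\{u\otimes\xi:\xi\in X_t\}$ in this space. For an invertible matrix $B$, chosen below, the new rows are
$$u(\zeta)\otimes Bx_t+x_{t+1}(\zeta).$$
This gives (i) and (a).

Append to $y$ the curve $\rho(z)=u(z)\otimes\alpha(z)+v(z)\otimes\beta(z)$, where

$$\alpha=\frac{B^{-T}f}{q},\qquad\beta'=\frac{2\sigma(\alpha-Bx_t)}{q},\qquad\beta(0)=0.\tag{11}$$

The new rows contribute $qB^T\alpha=f$ to the $X_t$-component of $\mathbf A^Ty$. This cancels the old $f$, so (iii) holds.

The tangent line of $\rho$ at $z$ is
$$R_z(\zeta)=u(\zeta)\otimes\alpha+v(\zeta)\otimes\beta+(\zeta-z)\big(u(z)\otimes\alpha'+v(z)\otimes\beta'\big).$$
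By (10) and (11), its inner product with $u\otimes\xi$ is
$$(2\sigma^2\alpha-\sigma q\beta')\cdot\xi=2\sigma^2Bx_t(z)\cdot\xi.$$
Therefore $x_{t+1}(z)=R_z-u\otimes Bx_t(z)$ belongs to $X_{t+1}$, and (ii) holds.

It remains to choose $B$. By (7) and (8), $x_t(z)\cdot f(w)=s(z)\cdot a(w)$, where
$$s(z)=c\,(1,\ h-zh',\ h'),\qquad a(w)=c\,(1+w^2,\ -h,\ -wh).$$
Lemma 2.1 supplies $B_0$ such that $\|B_0x_t\|$ and $\|B_0^{-T}f\|$ are at most $K_0=c(6+4K)$. Take $B=|\omega|^{-1/2}B_0$.

On the disk, $|q|\ge|\omega|^2/4$ and $\|u\|,\|v\|\le2|\omega|$. From (11) we obtain, in turn,
$$\|\alpha\|\le4K_0|\omega|^{-3/2},\qquad\|\beta\|\le32K_0|\omega|^{-3/2},\qquad\|\rho\|\le72K_0|\omega|^{-1/2}.$$
Setting $h_1=\rho/c$ proves (b). □

The inequality in (8) is strict. A flat chain can therefore always be lengthened, with no loss in size, by using a sufficiently distant node. We call this a *free link*.

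**4.3. The resisting oracle.** We now combine the two operations.

THEOREM 4.4. *Let $p\ge2$, $0<\epsilon\le1$, $m\ge2T+2$ and $n\ge4m$. Suppose a deterministic algorithm finds an $\epsilon$-solution of every $n\times m$ instance, using at most $T$ calls and at most $S$ solves. Then*
$$S\ge\frac{1}{40}\ln\frac1\epsilon-2.$$

*Proof.* Set $\lambda=10^{-8}$. The chain of length zero has no rows and is flat with size one. Add a free link and zoom at $z_0=0$. The vectors $b_i$ are now fixed.

We keep a model instance consisting of the current chain, the row for $b_2$, and spare coordinates. Each spare variable has its own row, in which $A_0$ has entry one and all other data vanish. There are also spare rows in which all data vanish.

We keep two partial isometries, which identify the spans of the vectors seen so far in $\mathbf R^m$ and $\mathbf R^n$ with subspaces of the model. Initially only the $b_i$ have been seen. A new direction submitted by the algorithm is identified with a fresh spare variable or spare row. A new direction in an answer is identified with any unused orthogonal direction in $\mathbf R^m$ or $\mathbf R^n$.

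We maintain that the chain is flat and that no vector seen in $\mathbf R^m$ has a component in the last block.

*Products.* Compute the answer in the model, then add a free link.

*Solves.* Let $\omega$ be the node of the weight in the local coordinate. Choose $z_0\in\{-1,1\}$ with $|\omega-z_0|\ge1$, and apply Lemma 4.2. The node now has modulus at least $1/\lambda$. Apply Lemma 4.3 with this node. The new defect has norm at most
$$5\lambda+500(1+5\lambda)\lambda^{1/2}<1/10,$$
so the chain is flat. Compute the answers in the extended model. By Lemma 4.3(a), they have no component in its last block.

By (P), later extensions change neither $A_iv$ for interior $v$ nor $A_i^Tu$ for $u$ supported on existing rows. They therefore do not change $N(Z)v$ for interior $v$. All answers remain correct.

Treat the output $\hat x$ as one more submitted vector, without answering it. There have been at most $S+1$ zooms, so
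$$c\ge(\lambda/2)^{S+1},\qquad|z_*|\le\lambda+\lambda^2+\cdots<1.$$
Spare variables can only increase the residual. Lemma 4.1 gives $r(\hat x)^2\ge2$, and a point $x^*$ with $r(x^*)^2\le2-c^2/2$.

We now reduce the model to size $n\times m$. Let $X$ be the span of $x^*$ and of the vectors seen in the variable space. It has dimension at most $2T+2$; enlarge it to dimension $m$ with spare variables. Let $Y$ be the span of $A_0X$, $A_1X$ and the vectors seen in the row space. It has dimension at most $2m+T+3\le n$; enlarge it to dimension $n$ with spare rows.

Restrict the $A_i$ to maps from $X$ to $Y$. This preserves the column rank assumption and the residuals of $\hat x$ and $x^*$. It replaces $A_i^T$ and $N(Z)$ by their compressions. Every query and answer lies in $X$ or $Y$, so the answers are preserved too. Completing the two isometries gives an $n\times m$ instance on which the algorithm makes exactly this run.

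Success on that instance requires $1+3\epsilon\ge(1+\epsilon)^2\ge1+c^2/4$. Hence $2(S+1)\ln(2/\lambda)\ge L-\ln12$. Since $2\ln(2/\lambda)<39$, the result follows. □

REMARK 4.1. The same chains give an $\Omega(L)$ bound for minimizing the spectral norm of the two-column matrix $[A_0x-b_0\ \ A_1x-b_1]$. Its squared norm is $\sup_\zeta\|A(\zeta)x-b(\zeta)\|^2/(1+\zeta^2)$. This is at least one at interior points. By (9), it is at most $1-c^2/6$ at $x(z_*)$, because $1+\zeta^2\le3(1+\hat\zeta^2)$.

## 5. A lower bound on the number of factorizations

The preceding instance depends on the exact weights chosen by the algorithm, and it charges for each new solve with an old weight. We now use a random instance that is drawn in advance.

THEOREM 5.1. *There are absolute constants $C,\epsilon_0>0$ with the following property. For $p\ge2$, $\epsilon\le\epsilon_0$ and $T\ge1$, there is a distribution on instances with $m\le(T+L)^C\epsilon^{-1/4}$ and $n=2m+1$ such that every randomized algorithm that uses at most $T$ calls and $F$ factorizations, and finds an $\epsilon$-solution with probability at least $1/2$, satisfies*
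$$F+2\ge\frac{L}{C\ln(T+L)}.$$

Together with Theorem 3.2(b), this gives the order $L/\ln T$ for fixed $p\ge2$ and $L^3\le T\le\epsilon^{-c}$, where $c>0$ is a small absolute constant. The proof occupies the rest of the section.

**5.1. A random instance.** In (4), take
$$A(\zeta)=\begin{bmatrix}\zeta I-M\\ \Gamma\end{bmatrix},\qquad b(\zeta)=\begin{bmatrix}0\\ b\end{bmatrix},$$
where $M,\Gamma$ are commuting symmetric matrices. An *elementary operation* applies $M$, $\Gamma$ or $((M-\mu I)^2+\Gamma^2+\sigma^2I)^{-1}$ to a vector. A call needs at most two such operations. Allowing one more for $M\hat x$, where $\hat x$ is the output, we need at most $t_0=2T+1$. Put
$$d=4t_0+1,\quad J=\Big\lfloor\frac L{4\ln2}\Big\rfloor,\quad D_0=\lceil100(L+\ln d)\rceil,\quad D=t_0+D_0,\quad\theta=\frac1{48DJ(d+1)}.$$

For each index $\xi=(j,i,k)$ with $1\le j\le J$, $|i|\le2^j$ and $0\le k\le d$, set
$$h_\xi=2^{-j},\qquad a_\xi=ih_\xi,\qquad\gamma_\xi=(1+20k^2)h_\xi.$$
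Let $M_0=\bigoplus a_\xi I_D$ and $\Gamma_0=\bigoplus\gamma_\xi I_D$. Let $\mathbf b$ have independent centered Gaussian blocks $\mathbf b_\xi$ with covariance $\theta h_\xi^2I_D$. For an independent Haar-distributed orthogonal matrix $U$, set
$$M=U^TM_0U,\qquad\Gamma=U^T\Gamma_0U,\qquad b=U^T\mathbf b.$$
There are at most $6(d+1)\epsilon^{-1/4}$ indices, which gives the bound on $m$.

Write $\nu_\xi=\|\mathbf b_\xi\|^2$ and $q_z(\xi)=(z-a_\xi)^2+\gamma_\xi^2$. The minimum over $x$ of the expression in braces in (4), at $\zeta=z$, is
$$g(z)=1-z^2+\sum_\xi\nu_\xi\Big(1-\frac{\gamma_\xi^2}{q_z(\xi)}\Big).$$
Its derivative is

$$g'(z)=-2z+\sum_\xi\nu_\xi\kappa_z(\xi),\qquad\kappa_z(\xi)=\frac{2\gamma_\xi^2(z-a_\xi)}{q_z(\xi)^2}.\tag{12}$$

LEMMA 5.2. *Suppose $\nu_\xi\le2D\theta h_\xi^2$ for all $\xi$. Then $1\le-g''\le3$, and the maximizer $z^*$ of $g$ satisfies $|z^*|\le1/4$. If $\epsilon$ is small and $\hat x$ is an $\epsilon$-solution, then $\|\hat x\|\le1/2$, and*
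$$\hat z=-\frac{\hat x^TM\hat x}{1-\|\hat x\|^2}$$
*satisfies $|\hat z-z^*|\le C\epsilon^{1/4}$.*

*Proof.* For fixed $j,k$, comparison with an integral gives $\sum_i\gamma^2/q_z^2\le\gamma^{-2}+\pi/(2\gamma h)\le3/h^2$. Consequently,

$$\sum_\xi\nu_\xi\gamma_\xi^2/q_z(\xi)^2\le1/8\quad\text{for every real }z.\tag{13}$$

Since $|\partial_z^2(1/q_z)|\le6/q_z^2$, the bounds on $g''$ follow. By (12) and (13), $|g'(0)|\le1/4$, so $|z^*|\le1/4$. We also have $\sum\nu_\xi\le1/8$, so $g\le9/8$.

The minimizer at $\zeta=z^*$ is $x^*=((M-z^*I)^2+\Gamma^2)^{-1}\Gamma b$. By (13), $\|x^*\|^2\le1/8$. For $x=x^*$, the expression in (4) is therefore concave in $\zeta$. Its derivative at $z^*$ is $g'(z^*)=0$. Hence
$$\phi^2=g(z^*),\qquad z^*=-\frac{x^{*T}Mx^*}{1-\|x^*\|^2}.$$

An $\epsilon$-solution has $r(\hat x)^2\le\phi^2+4\epsilon$. Evaluating (4) at $z^*$ gives $\|\Gamma(\hat x-x^*)\|^2\le4\epsilon$. As $\Gamma\ge\epsilon^{1/4}I$, we get $\|\hat x-x^*\|\le2\epsilon^{1/4}$. Finally, $\|M\|\le1$, so the formula for $\hat z$ has an absolute Lipschitz constant on the ball of radius $1/2$. □

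**5.2. What the algorithm can learn.** After $t$ elementary operations, let $Q_t(a,\gamma)$ be the product of the polynomials $(a-\mu)^2+\gamma^2+\sigma^2$ for all inverses applied so far, with multiplicity. Define the increasing family of spaces
$$\mathcal P_t=\{P/Q_t^2:\ P\text{ a polynomial in }(a,\gamma),\ \deg P\le4t\}.$$

LEMMA 5.3. *The run can be generated from independent $\chi^2$ variables $X_\xi$ with $D_0$ degrees of freedom and further randomness, including an object $\mathcal I$ independent of $X$, so that*

(a) *$\nu_\xi-\theta h_\xi^2X_\xi$ is a function of $\mathcal I$;*

(b) *everything known to the algorithm after $t$ operations is a function of $\mathcal I$ and of the sums $\sum_\xi\nu_\xi\psi(\xi)$, $\psi\in\mathcal P_t$.*

*Proof.* Reveal $U$ gradually. Let $V$ be the span of the vectors seen so far. Initially it is spanned by $b$, which is $\|\mathbf b\|$ times a uniform unit vector. Given $\mathbf b$, the past, and the values of $U$ on $V$, the restriction of $U$ to $V^\perp$ is a uniform isometry onto $(UV)^\perp$.

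A new direction submitted at operation $t$ may therefore be sent to the normalized projection onto $(UV)^\perp$ of a fresh standard Gaussian vector $g_t$. We then apply the requested function of $(M_0,\Gamma_0)$. A new direction in the result is sent back to a uniform unit vector in the current $V^\perp$, generated from independent randomness.

By induction, every vector of $UV$ has the form
$$f_0(M_0,\Gamma_0)\mathbf b+\sum_if_i(M_0,\Gamma_0)g_i,\qquad f_i=P_i/Q_t,\quad\deg P_i\le2t.$$
To run the procedure, one needs only these formal expressions and their inner products.

Let $\mathcal I$ consist of the algorithm's coins, the randomness used for the uniform vectors, $g_1,\dots,g_{t_0}$, and the projection of each $\mathbf b_\xi$ onto the span of the $\xi$-blocks of the $g_i$. That span has dimension $t_0$ almost surely. Let $\theta h_\xi^2X_\xi$ be the squared norm of the rest of $\mathbf b_\xi$. Gaussian independence gives the stated law and (a). Inner products involving some $g_i$ are determined by $\mathcal I$, and the remaining ones are among the sums in (b). □

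The next lemma gives a change of $\nu$ that preserves all these sums but moves $g'(z)$. Put $K=60d^3$.

LEMMA 5.4. *Let $t\le t_0$, $|z|\le1/2$ and $2K2^{-J}\le w\le1/4$. Suppose that $|z-\mu|\ge w$ for every mean $\mu$ used in the first $t$ operations. There are $h\ge w/(2K)$ and a vector $v$, supported on indices with $h_\xi=h$, such that*
$$\|v\|_1=1,\qquad\sum_\xi v_\xi\psi(\xi)=0\quad(\psi\in\mathcal P_t),\qquad\sum_\xi v_\xi\kappa_z(\xi)\ge\frac1{50dh}.$$

*Proof.* Choose $h=2^{-j}\in(w/(2K),w/K]$ and $i$ with $h\le z-ih\le2h$. Let $\xi_k=(j,i,k)$ for $0\le k\le d$. Put
$$c_0=1,\qquad c_k=2(-1)^k\binom{2d}{d+k}\Big/\binom{2d}{d}\quad(k\ge1),\qquad\eta_k=c_k\frac{Q_t(\xi_k)^2}{Q_t(\xi_0)^2}.$$
If $\deg P<d$, then $P(\xi_k)$ is an even polynomial in $k$ of degree less than $2d$. Its central difference of order $2d$ vanishes, so $\sum c_kP(\xi_k)=0$. Thus $\eta$ annihilates $\mathcal P_t$.

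The function $Q_t^2$ is a product of at most $d$ factors $((a-\mu)^2+\gamma^2+\sigma^2)^{1/2}$. On the points $\xi_k$, each factor is at least $w/2$ and varies by at most $20d^2h$. The ratio in the definition of $\eta_k$ is therefore at most $(1+40d^2/K)^d<2$. Hence $|\eta_k|\le4$ and $\|\eta\|_1\le5d$.

Finally, $\kappa_z(\xi_0)\ge4/(25h)$, while $|\kappa_z(\xi_k)|\le1/(100hk^4)$ for $k\ge1$. So $\sum\eta_k\kappa_z(\xi_k)\ge1/(10h)$. Take $v=\eta/\|\eta\|_1$. □

**5.3. Proof of Theorem 5.1.** Let $\mathcal E$ be the event that $\nu_\xi\le2D\theta h_\xi^2$ and $X_\xi\ge D_0/2$ for all $\xi$. By the Chernoff bounds for $\chi^2$ variables, each index fails with probability at most $2e^{-D_0/16}$. Thus $\Pr(\mathcal E)\ge0.99$ for small $\epsilon$.

Call the mean $\mu$ of each requested inverse a *guess*. The number $\hat z$ of Lemma 5.2 is the last guess; set it to zero if $\|\hat x\|>1/2$. For a guess $z$, let $w$ be the smaller of $1/4$ and its distance from the earlier guesses.

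Fix $t$, and condition on $\mathcal I$ and the sums in Lemma 5.3(b). Each new set of sums consists of affine functions of $X$ that are determined by the earlier information. By induction, the conditional law of $X$ is its original density restricted to an affine subspace and normalized.

Suppose a guess $z$ is made at this time, with $|z|\le1/2$ and $w\ge2K2^{-J}$. The vector $v$ of Lemma 5.4 is parallel to the affine subspace, since $h_\xi$ is constant on its support. By (12), $g'(z)$ increases at rate at least $\theta h/(50d)$ along the line $X+\tau v$.

The logarithmic derivative of the $\chi^2$ density with $D_0$ degrees of freedom is at most $2$ in absolute value on $[D_0/4,\infty)$. At a point of $\mathcal E$, the density of $X$ therefore drops by at most a factor $e^2$ along $X+\tau v$, $0\le\tau\le1$. On every line parallel to $v$, the normalized density in $\tau$ is thus at most $e^2$ at the points of $\mathcal E$. By Fubini's theorem, the conditional probability that $\mathcal E$ holds and
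$$|g'(z)|\le\frac1{1000d}\cdot\frac{\theta h}{50d}$$
is at most $2e^2/(1000d)$.

Sum over the at most $d$ values of $t$. With probability at least $0.9$, the event $\mathcal E$ holds and every such guess satisfies

$$3|z-z^*|\ge|g'(z)|\ge w/K_1,\qquad K_1=10^5d^2K/\theta\le(T+L)^C.\tag{14}$$

Assume this event. Let $e_s$ be the smaller of $1/4$ and the distance from $z^*$ to the first $s$ distinct guesses. We claim that
$$e_s\ge e_{s-1}/(6K_1)\quad\text{whenever }e_{s-1}\ge4K2^{-J}.$$
This is clear if the new guess $z$ has $|z-z^*|\ge e_{s-1}/2$. Otherwise $|z|\le1/2$ and $w\ge e_{s-1}/2$, so (14) applies.

There are at most $F+1$ distinct guesses. If $(6K_1)^{F+2}\le\epsilon^{-1/8}$, induction gives
$$e_s\ge\tfrac14(6K_1)^{-s}\ge K_1\epsilon^{1/8}\ge4K2^{-J}\qquad(s\le F+1).$$
In particular, $|\hat z-z^*|\ge\epsilon^{1/8}$. By Lemma 5.2, $\hat x$ is then not an $\epsilon$-solution when $\epsilon$ is small. Success with probability $1/2$ therefore requires $(F+2)\ln(6K_1)>L/8$. □

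## 6. Conclusions

When the data are accessed through solves and products, a second uncertain parameter makes robust least squares exponentially more expensive in the worst case. The deterministic number of solves rises from $O(\log\log(1/\epsilon))$ to $\Theta(\log(1/\epsilon))$ and keeps that order for every fixed $p\ge2$. With a polylogarithmic budget of at least $\log^3(1/\epsilon)$ calls, reuse lowers the number of factorizations by a factor of order $\log\log(1/\epsilon)$, and randomization does not improve this order.

The hard instances depend on $\epsilon$ and may be badly conditioned. They do not exclude fast local convergence on a fixed nondegenerate problem. Nor do the bounds apply to methods that read the matrix entries.

We leave two questions open.

- *Randomized solves.* With polylogarithmically many calls, Theorem 5.1 gives $\Omega(L/\ln L)$ solves. We do not know whether the bound $\Omega(L)$ of Theorem 4.4 holds for randomized algorithms.
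- *Dependence on $p$.* Our lower bounds use only two parameters, and do not show that the factor $p^2$ in Theorem 3.2(a) is needed.

## Appendix A. Proof of Proposition 3.1

In the unstructured case, scale the perturbation bound to one. Then $r(x)=\|Ax-b\|+(1+\|x\|^2)^{1/2}$ by [8, Theorem 3.1]. For $0<\theta<1$, put
$$\Phi(\theta)=\min_x\Big\{\frac{1+\|x\|^2}\theta+\frac{\|Ax-b\|^2}{1-\theta}\Big\}.$$
We have $\phi^2=\inf\Phi$, and the minimizer $x(\theta)$ satisfies $r^2\le\Phi(\theta)$.

For $p=1$, let $R_\pm(x)$ be the squared residuals at $\delta=\pm1$, and put $\Phi(\theta)=\min_x\{\theta R_++(1-\theta)R_-\}$. Then $0\le\Phi\le\phi^2$. At the minimizer, $\Phi'=R_+-R_-$ and $r^2\le\Phi+|\Phi'|$.

In both cases $\Phi,\Phi',\Phi''$ cost $O(1)$ calls. Simultaneous diagonalization gives
$$\Phi''(\theta)=\pm\sum_i\frac{c_i}{(\theta\alpha_i+(1-\theta)\beta_i)^3},\qquad c_i,\alpha_i,\beta_i\ge0,$$
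with the plus sign in the first case and the minus sign in the second.

Evaluate $\Phi'$ at $\epsilon$ and $1-\epsilon$. Unless it changes sign strictly, an endpoint is optimal on $[\epsilon,1-\epsilon]$, and there $r^2\le\phi^2/(1-\epsilon)$. In the first case, this is because moving $\theta$ inward to that endpoint increases each weight by at most the factor $1/(1-\epsilon)$. In the second, it is because the larger of $R_\pm$ has weight $1-\epsilon$.

Otherwise let $\theta^*$ be the zero of $\Phi'$. Put $w=\min(\theta^*,1-\theta^*)\ge\epsilon$ and $\eta=|\theta-\theta^*|/w$. Bisection on $\ln(\theta/(1-\theta))$ reaches $\eta\le1/100$ in $O(\ln L)$ steps. Each $\theta\alpha_i+(1-\theta)\beta_i$ is within a factor $1\pm\eta$ of its value at $\theta^*$. A Newton step therefore replaces $\eta$ by at most $7\eta^2$, and $O(\ln L)$ further steps give $\eta\le\epsilon^3$.

In the first case, $\Phi(\theta)\le\phi^2/(1-\eta)$. In the second, nonnegativity of $\Phi$ at $\theta^*\pm w/2$ gives $|\Phi''(\theta^*)|\le C\phi^2/w^2$. Hence $|\Phi'(\theta)|\le C\phi^2\eta/w\le C\epsilon^2\phi^2$. For small $\epsilon$, $x(\theta)$ is an $\epsilon$-solution in both cases. □
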